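# A Sharp Consistency Theory of Stochastic Gradient Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much excitation the stochastic gradient (SG) algorithm needs to identify a linear model. Let $r_t$ be the accumulated energy of the regressors and $\kappa_t$ the condition number of their Gram matrix. The condition $\kappa_t=O((\log r_t)^\alpha)$ is known to guarantee strong consistency for $\alpha<1$ and not to guarantee it for $\alpha>1$. We prove consistency at $\alpha=1$, the remaining case of the Chen–Guo conjecture, as a consequence of a sharp integral test. We also obtain the optimal convergence rate, including the constant in its exponent. Finally, we give a condition on the Gram matrices that is necessary and sufficient for each individual regressor sequence. The main tool comes from continual learning. We write a gradient step as generalized $\ell_2$-regularization and build a Lyapunov function from the excess of its penalty over the oracle penalty.

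## 1 Introduction

The SG algorithm is a basic estimator in system identification and adaptive control (Goodwin et al., 1981). It takes one gradient step per observation with step size $1/r_t$, where $r_t$ is one plus the sum of the squared norms of the regressors. It stores a vector and a scalar, whereas recursive least squares stores a matrix. The saving has a price when information accumulates unevenly, because well-excited directions drive the step size down before the others have been learned.

How uneven may the information be? Chen and Guo (1985, 1986) studied this question under the condition
$$
\kappa_t=O\big((\log r_t)^\alpha\big). \tag{1}
$$
They proved consistency for $\alpha\le 1/4$ and gave counterexamples for $\alpha>1$. Their conjecture places the boundary at $\alpha=1$. Guo (1993) reached $\alpha\le1/3$, and Yao and Zhang (2025) reached every $\alpha<1$. To our knowledge, the case $\alpha=1$ has remained open.

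We approach it through two observations of Zhao, Wang, Huang and Lin (2024) on continual linear regression. First, early-stopped gradient descent is exactly $\ell_2$-regularization with a matrix-valued penalty. Second, the penalty that matches joint training is the Gram matrix of the past data. For SG, the difference between these two penalties turns out to be positive definite and nondecreasing, and its inverse gives a Lyapunov function for arbitrary regressors. Our contributions are the following.

- We bound the transition matrix of SG by an explicit product involving only $r_t$ and the smallest eigenvalue of the Gram matrix.
- We deduce a sharp integral test. It gives consistency at $\alpha=1$, and even for $\kappa_t=O(\log r_t\log\log r_t)$. The classical growth assumption $r_t=O(r_{t-1})$ is not needed.
- We find the optimal rate in the presence of noise. If the smallest eigenvalue is at least $\gamma r_t/\log r_t$, the error is $O((\log r_t)^{-\gamma})$.
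- We characterize consistency for each regressor sequence. The criterion is a single series in dimension two and a variational condition in general.

### 1.1 Related Work

**Identification without persistent excitation.** The closest works are the four on condition (1) cited above; see also Chen and Guo (1991, Chapter 4). The reduction of consistency to the decay of a matrix product, and the noise condition we use, are due to Chen and Guo. We reprove the reduction in the form we need. Barabanov and Ortega (2017) study the related continuous-time gradient flow. Adding a matrix built from the excitation to a weak Lyapunov function is a familiar device under persistent excitation (Malisoff and Mazenc, 2009). This history is reported from memory and has not been rechecked against the originals. None of our proofs depends on it.

**Regularization in continual learning.** Zhao et al. (2024) show with a two-task example that a scalar penalty can be arbitrarily worse than a matrix penalty. Levinstein et al. (2025) analyze increasing scalar penalties for randomly ordered tasks, and Karpel et al. (2026) study the optimal scalar penalty in high dimensions. Our regressors have no distributional or ordering structure and may depend on past observations.

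## 2 Streaming Linear Regression

**Data.** For $t=1,2,\dots$ we observe $x_t\in\mathbb R^p$ and
$$
y_t=x_t^\top w_*+\varepsilon_t .
$$
We take $p\ge2$, since conditioning plays no role when $p=1$. Write
$$
A_t=x_tx_t^\top,\qquad \delta_t=\|x_t\|^2,\qquad S_t=\sum_{i\le t}A_i,\qquad r_t=1+\sum_{i\le t}\delta_i .
$$
Let $\lambda_t=\lambda_{\min}(S_t)$ and $\kappa_t=\lambda_{\max}(S_t)/\lambda_t$. The standard basis is $e_1,\dots,e_p$. For $C\succeq0$, put
$$
\|h\|_C^2=h^\top Ch,\qquad \|h\|_{C^{-1}}^2=\sup_v\{2v^\top h-v^\top Cv\}.
$$
The second quantity equals $\|v\|_C^2$ if $h=Cv$, and is infinite if $h$ is outside the range of $C$.

**Evaluation metric.** We call a recursive estimator *consistent* along a sample path if $\widehat w_t\to w_*$ for every initial value $\widehat w_0$. Our theorems are pathwise. They give strong consistency whenever their hypotheses hold almost surely.

**Oracle estimator.** The benchmark is least squares on all data seen so far. For martingale noise with a bounded conditional moment of order above two, it is strongly consistent when $\lambda_t\to\infty$ and $\log r_t=o(\lambda_t)$ (Lai and Wei, 1982). We seek the corresponding boundary for SG.

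## 3 Learning Algorithms

Given penalties $H_t\succ0$, generalized $\ell_2$-regularization is the recursion
$$
\widehat w_t=\arg\min_w\big\{(y_t-x_t^\top w)^2+\|w-\widehat w_{t-1}\|_{H_t}^2\big\}. \tag{2}
$$
Up to an initial ridge term, the oracle corresponds to $H_t=S_{t-1}$.

### 3.1 Stochastic Gradient

The SG algorithm is
$$
\widehat w_t=\widehat w_{t-1}+\frac{x_t}{r_t}\,(y_t-x_t^\top\widehat w_{t-1}).
$$
The solution of (2) has the same form with gain $(H_t+A_t)^{-1}x_t$. Hence SG is (2) with $H_t=r_tI-A_t$. It is also continual ridge regression, that is, (2) with $H_t=r_{t-1}I$. Correspondingly, its one-step transition matrix has two expressions:
$$
P_t=I-A_t/r_t=(I+A_t/r_{t-1})^{-1}. \tag{3}
$$
Each $P_t$ is an invertible contraction. We write $\Phi_{t,s}=P_t\cdots P_{s+1}$, with $\Phi_{s,s}=I$.

### 3.2 The Excess Penalty

The penalty $r_tI-A_t$ exceeds the oracle penalty $S_{t-1}$ by
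$$
G_t=r_tI-S_t=I+\sum_{i\le t}(\delta_iI-A_i).
$$
Every summand is positive semidefinite. Define
$$
K_t=r_t^2G_t^{-1}-r_tI,\qquad c_t=\frac1{r_{t-1}}+\frac1{r_t}.
$$
An eigenvalue $s$ of $S_t$ corresponds to the eigenvalue $r_ts/(r_t-s)$ of $K_t$. Thus $K_0=0$ and $K_t\succeq S_t$.

**Lemma 3.1.** *If $u_t=P_tu_{t-1}$, then*
$$
\|u_t\|_{K_t}^2\le\|u_{t-1}\|_{K_{t-1}}^2+u_{t-1}^\top A_tu_t, \tag{4}
$$
$$
\|u_t\|^2=\|u_{t-1}\|^2-c_t\,u_{t-1}^\top A_tu_t. \tag{5}
$$

Without noise, $u_t$ is the estimation error. Summing (4) then gives
$$
\sum_{i\le t}(x_i^\top u_t)^2\le\sum_{i\le t}(x_i^\top u_{i-1})^2 .
$$
So the loss of the current iterate on all past data, which measures forgetting, is at most the sum of the losses incurred on arrival. An error that persists makes the left side large. By (5), a large right side forces the error to shrink.

## 4 Stochastic Gradient Is Consistent at the Critical Exponent

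### 4.1 Assumptions

**Assumption A (Unbounded energy).** $r_t\to\infty$.

**Assumption B (Noise).** The series $\sum_ix_i\varepsilon_i/r_i$ converges, and its tail $N_t=\sum_{i>t}x_i\varepsilon_i/r_i$ is $O(r_t^{-\rho})$ for some $\rho\in(0,1]$.

The next lemma is essentially due to Chen and Guo.

**Lemma 4.1.** *(a) Suppose that $x_t$ is $\mathcal F_{t-1}$-measurable and $(\varepsilon_t,\mathcal F_t)$ is a martingale difference sequence with $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]\le\sigma^2r_t^\eta$ for some $\eta\in[0,1)$. Then Assumption B holds almost surely.*

*(b) Under Assumptions A and B, SG is consistent if and only if $\Phi_{t,0}\to0$. Otherwise, the initial values for which $\widehat w_t\to w_*$ lie in a proper affine subspace.*

Assumptions A and B are in force throughout Sections 4 and 5.

### 4.2 Main Results

Define
$$
J_t=\sum_{i=1}^t\frac{\lambda_i-\lambda_{i-1}}{r_{i-1}} .
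$$
Expanding $1/r_{i-1}$ as a telescoping series and exchanging the sums gives
$$
J_\infty=\sum_{t\ge1}\lambda_t\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big). \tag{6}
$$

**Theorem 4.2 (Product bound).** *For every regressor sequence and every $t$,*
$$
\|\Phi_{t,0}\|^2\le\prod_{i=1}^t\frac{1+c_i\lambda_{i-1}}{1+c_i\lambda_i}\le e^{-J_t/3}.
$$
*In particular, SG is consistent if $J_\infty=\infty$.*

When the $A_t$ commute, each eigendirection contracts according to its own information increments divided by $r_t$. Theorem 4.2 shows that the increments of the smallest eigenvalue play this role however the eigenvectors rotate.

**Theorem 4.3 (Integral test).** *Let $f:[1,\infty)\to(0,\infty)$ be nondecreasing.*

*(a) If $\int_1^\infty f(r)r^{-2}\,dr=\infty$, then SG is consistent whenever $\lambda_t\ge f(r_t)$ for all large $t$.*

*(b) If the integral is finite, then in every dimension $p\ge2$ there are deterministic unit regressors with $\lambda_t\ge f(r_t)$ for all large $t$ for which SG is not consistent.*

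For $r_t\ge2$ we have $\kappa_t\le r_t/\lambda_t\le2p\kappa_t$. Taking $f(r)$ to be a multiple of $r/\log r$, or of $r/(\log r\,(\log\log r)^b)$, for large $r$ gives the following.

**Corollary 4.4 (Chen–Guo conjecture).** *SG is consistent if $\kappa_t=O(\log r_t)$. More precisely, the condition $\kappa_t=O(\log r_t\,(\log\log r_t)^b)$ guarantees consistency if and only if $b\le1$.*

### 4.3 Convergence Rates

Let $L_\alpha(\tau)=\tau^{1-\alpha}/(1-\alpha)$ for $0<\alpha<1$, and let $L_1(\tau)=\log\tau$.

**Theorem 4.5.** *Suppose that $\lambda_t\ge\gamma r_t/(\log r_t)^\alpha$ for all large $t$, where $\gamma>0$ and $0<\alpha\le1$. Then*
$$
\|\widehat w_t-w_*\|\le\exp\{-(\gamma-o(1))L_\alpha(\log r_t)\}.
$$
*For $\alpha>1/2$, the error is $O(\exp\{-\gamma L_\alpha(\log r_t)\})$. At $\alpha=1$ this reads*
$$
\|\widehat w_t-w_*\|=O\big((\log r_t)^{-\gamma}\big).
$$
*For every $\alpha$, $\gamma$ and $p$, there are unit regressors satisfying the hypothesis with $\|\Phi_{t,0}e_p\|\asymp\exp\{-\gamma L_\alpha(\log r_t)\}$.*

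Two runs whose initial values differ by $e_p$ differ by $\Phi_{t,0}e_p$ at time $t$. The constant $\gamma$ in the exponent therefore cannot be improved, and noise does not reduce it.

## 5 Connection Between Consistency and the Gram Matrices

Theorem 4.3 is sharp over classes of sequences. We now characterize individual sequences.

**Theorem 5.1.** *If $p=2$, then SG is consistent if and only if $J_\infty=\infty$.*

For $p\ge3$, divergence of $J_t$ is no longer necessary. Let $I_k=(2^{k-1},2^k]$ for $k\ge1$. On $I_{j^2}$ use the regressor $e_{2+(j\bmod(p-1))}$, and use $e_1$ at all other times. Each block multiplies its coordinate by at most $2/3$, so $\Phi_{t,0}\to0$. On the blocks with $j^2\le k<(j+1)^2$, some coordinate has been unused since time $2^{(j-1)^2}$, so $\lambda_t\le2^{(j-1)^2}$. Then (6) gives $J_\infty\le\sum_j2^{2-2j}<\infty$.

The general criterion uses the whole Gram matrix, sampled at dyadic energy levels:
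$$
M_k=2^{-k}\sum_{t:\,r_t\le2^k}A_t,\qquad k\ge1 .
$$
Define the *cost* of a path $z=(z_k)_{k\ge0}$ in $\mathbb R^p$ by
$$
\mathcal E(z)=\sum_{k\ge1}\Big(\|z_k\|_{M_k}^2+\|z_k-z_{k-1}\|_{M_k^{-1}}^2\Big).
$$

**Theorem 5.2.** *In every dimension, SG is consistent if and only if every path of finite cost tends to zero.*

The first term charges an error for being visible in the data. The second charges it for moving in directions in which the data exert little force. SG fails exactly when a nonvanishing error can keep both charges finite.

**Corollary 5.3.** *Suppose that two regressor sequences satisfy $C^{-1}M_k\preceq M_k'\preceq CM_k$ for a constant $C$ and all large $k$. Then SG is consistent for both or for neither.*

## 6 Extensions

**Tasks with several samples.** Let task $t$ have design $X_t$, and put $A_t=X_t^\top X_t$. Define $S_t$ and $\lambda_t$ as before. Allow any $r_0>0$ and any $r_t\ge r_{t-1}+\|A_t\|$. The gradient and ridge updates now differ, but they obey the same bound.

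**Theorem 6.1.** *For either $P_t=I-A_t/r_t$ or $P_t=(I+A_t/r_{t-1})^{-1}$,*
$$
\|P_t\cdots P_1\|^2\le\prod_{i=1}^t\frac{r_i+2\lambda_{i-1}}{r_i+2\lambda_i}.
$$

This gives a contraction guarantee for continual ridge regression with noncommuting tasks in any order.

**Vector outputs.** If $y_t$ is a vector, SG updates the parameter of each output separately with the same transition matrices. All our results apply to each output.

## 7 Conclusion

Comparing the implicit penalty of SG with the oracle penalty gives a Lyapunov function for arbitrary regressors. It proves consistency at the critical exponent and yields a sharp integral test and optimal rates. For an individual sequence, consistency depends only on the dyadic Gram matrices up to constant factors. The criterion is an explicit series for $p=2$, while for $p\ge3$ we have it only in variational form.

## References

- Barabanov, N. and Ortega, R. (2017). On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. *Systems & Control Letters*.
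- Chen, H.-F. and Guo, L. (1985). Strong consistency of recursive identification by no use of persistent excitation condition. *Acta Mathematicae Applicatae Sinica*.
- Chen, H.-F. and Guo, L. (1986). The limit of stochastic gradient algorithm for identifying systems excited not persistently. *Kexue Tongbao*.
- Chen, H.-F. and Guo, L. (1991). *Identification and Stochastic Adaptive Control*. Birkhäuser.
- Goodwin, G. C., Ramadge, P. J. and Caines, P. E. (1981). Discrete time stochastic adaptive control. *SIAM Journal on Control and Optimization*.
- Guo, L. (1993). *Time-Varying Stochastic Systems: Stability, Estimation and Control*. Jilin Science and Technology Press.
- Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D. and Evron, I. (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*.
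- Levinstein, R. et al. (2025). Optimal rates in continual linear regression via increasing regularization. arXiv preprint.
- Malisoff, M. and Mazenc, F. (2009). *Constructions of Strict Lyapunov Functions*. Springer.
- Yao, S. and Zhang, L. (2025). On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation. arXiv preprint.
- Zhao, X., Wang, H., Huang, W. and Lin, W. (2024). A statistical theory of regularization-based continual learning. *ICML*. arXiv:2406.06213.

# Appendix

## A Proof for Section 3

We use the standard matrix Cauchy–Schwarz inequality. For $C_i\succeq0$ and convergent sums,
$$
\Big\|\sum_iC_iv_i\Big\|^2_{(\sum_iC_i)^{-1}}\le\sum_i\|v_i\|_{C_i}^2 . \tag{7}
$$
It follows by summing $2v^\top C_iv_i-v^\top C_iv\le v_i^\top C_iv_i$ and taking the supremum over $v$.

**Proof of Lemma 3.1.** Let $B_t=\delta_tI-A_t\succeq0$. Then
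$$
G_t=G_{t-1}+B_t,\qquad r_tu_t=r_{t-1}u_{t-1}+B_tu_{t-1}.
$$
Apply (7) with $(C_1,v_1)=(G_{t-1},\,r_{t-1}G_{t-1}^{-1}u_{t-1})$ and $(C_2,v_2)=(B_t,u_{t-1})$:
$$
r_t^2\|u_t\|_{G_t^{-1}}^2\le r_{t-1}^2\|u_{t-1}\|_{G_{t-1}^{-1}}^2+\|u_{t-1}\|_{B_t}^2
=\|u_{t-1}\|_{K_{t-1}}^2+r_tu_{t-1}^\top u_t .
$$
Subtracting $r_t\|u_t\|^2$ and using $r_t(u_{t-1}-u_t)=A_tu_{t-1}$ gives (4).

By (3), the vector $u_{t-1}-u_t$ equals both $A_tu_t/r_{t-1}$ and $A_tu_{t-1}/r_t$. Take the inner product of the first expression with $u_{t-1}$ and of the second with $u_t$. Adding them gives (5). ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** (a) Fix $0<\rho<(1-\eta)/2$. The martingale $T_t=\sum_{i\le t}r_i^{\rho-1}x_i\varepsilon_i$ satisfies
$$
\mathbb E\|T_t\|^2\le\sigma^2\,\mathbb E\sum_i\delta_ir_i^{2\rho+\eta-2}\le\sigma^2\int_1^\infty r^{2\rho+\eta-2}\,dr<\infty,
$$
so it converges almost surely. Abel's inequality gives, for $m>t$,
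$$
\Big\|\sum_{i=t+1}^m r_i^{-\rho}(T_i-T_{i-1})\Big\|\le r_t^{-\rho}\sup_{i>t}\|T_i-T_t\|.
$$
This proves both the convergence and the tail bound.

(b) Put $\xi_t=\widehat w_t-w_*+N_t$. Then $\xi_t=P_t\xi_{t-1}+\zeta_t$ with $\zeta_t=A_tN_{t-1}/r_t$. Hence, for $t\ge s_0$,
$$
\xi_t=\Phi_{t,s_0}\xi_{s_0}+\sum_{s=s_0+1}^t\Phi_{t,s}\zeta_s,\qquad \|\zeta_s\|\le\frac{C\delta_s}{r_sr_{s-1}^\rho}. \tag{8}
$$
For $a,q\in(0,1]$ we have $1-a\le(1-a^q)/q$. Taking $a=r_{s-1}/r_s$ gives
$$
\sum_s\frac{\delta_s}{r_sr_{s-1}^q}\le\frac1q\sum_s(r_{s-1}^{-q}-r_s^{-q})\le\frac1q . \tag{9}
$$
If $\Phi_{t,0}\to0$, then $\Phi_{t,s}=\Phi_{t,0}\Phi_{s,0}^{-1}\to0$ for each $s$. Since $\|\Phi_{t,s}\|\le1$, dominated convergence in (8) gives $\xi_t\to0$. As $N_t\to0$, SG is consistent.

Conversely, the difference of two initial values that lead to $w_*$ lies in $\{u:\Phi_{t,0}u\to0\}$. This subspace is proper unless $\Phi_{t,0}\to0$. ∎

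**Proof of Theorem 4.2.** For a trajectory $u_t=P_tu_{t-1}$, set $V_t(c)=\|u_t\|^2+c\|u_t\|_{K_t}^2$. Adding $c_t$ times (4) to (5) gives
$$
V_t(c_t)\le V_{t-1}(c_t). \tag{10}
$$
For $0\le c'\le c$, the function $\ell\mapsto(1+c'\ell)/(1+c\ell)$ is nonincreasing on $[0,\infty)$. Therefore
$$
V_t(c')\le\frac{1+c'\ell}{1+c\ell}\,V_t(c)\qquad\text{whenever }K_t\succeq\ell I,\ \ell\ge0. \tag{11}
$$
Since $c_{t+1}\le c_t$ and $K_t\succeq\lambda_tI$, we obtain
$$
V_{t+1}(c_{t+1})\le\frac{1+c_{t+1}\lambda_t}{1+c_t\lambda_t}\,V_t(c_t).
$$
Also $V_1(c_1)\le\|u_0\|^2$ and $V_t(c_t)\ge(1+c_t\lambda_t)\|u_t\|^2$. Multiplying these inequalities and using $\lambda_0=0$ proves the product bound.

Testing $S_i$ on a unit vector orthogonal to $x_i$ shows that
$$
\lambda_i\le\lambda_{\max}(S_{i-1})\le r_{i-1}. \tag{12}
$$
Thus $c_i\lambda_i\le2$, and the $i$th factor of the product is
$$
1-\frac{c_i(\lambda_i-\lambda_{i-1})}{1+c_i\lambda_i}\le\exp\Big(-\frac{\lambda_i-\lambda_{i-1}}{3r_{i-1}}\Big).
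$$
The last assertion follows from Lemma 4.1(b). ∎

**Proof of Theorem 4.3.** (a) For large $t$, monotonicity of $f$ gives
$$
\lambda_t\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big)\ge\int_{r_{t-1}}^{r_t}\frac{f(r)}{r^2}\,dr .
$$
By (6), $J_\infty=\infty$, and Theorem 4.2 applies.

(b) Monotonicity and finiteness of the integral imply $\sum_k2^{-k}f(2^k)<\infty$ and $f(r)=o(r)$. In the block $I_k=(2^{k-1},2^k]$, use $x_t=e_p$ exactly
$$
m_k=\min\{\lceil f(2^{k+1})\rceil,\,2^{k-1}\}
$$
times. At all other times, cycle through $e_1,\dots,e_{p-1}$. Then $r_t=t+1$, the matrix $S_t$ is diagonal, and $\sum_km_k2^{-k}<\infty$.

For large $k$ and $2^k\le t<2^{k+1}$, the last diagonal entry of $S_t$ is at least $m_k\ge f(r_t)$. That entry is $o(t)$ by Kronecker's lemma, so the others are asymptotic to $t/(p-1)$. Hence $\lambda_t\ge f(r_t)$ eventually. However,
$$
\Phi_{t,0}e_p=\prod_{i\le t:\,x_i=e_p}\Big(1-\frac1{i+1}\Big)e_p, \tag{13}
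$$
and this product has a positive limit because $\sum_km_k2^{-k}<\infty$. ∎

**Proof of Theorem 4.5.** Put $\tau_t=\log r_t$ and $\mu_t=\gamma\tau_t^{-\alpha}$. By (12), $\mu_tr_t\le r_{t-1}$ for large $t$. Hence $\Delta_t:=\tau_t-\tau_{t-1}=O(\log\tau_t)$. Choose $s_0$ such that the hypothesis and $2\le\tau_t\le2\tau_{t-1}$ hold for $t\ge s_0$.

*One step.* Let $t>s_0$. Since $\mu_t\le\mu_{t-1}$, we have $K_{t-1}\succeq\mu_tr_{t-1}I$ and $K_t\succeq\mu_tr_tI$. Moreover, $2/r_t\le c_t\le2/r_{t-1}$. Applying (11), (10) and (11) in turn gives
$$
V_t(2/r_t)\le\frac{1+\theta e^{-\Delta_t}}{1+\theta e^{\Delta_t}}\,V_{t-1}(2/r_{t-1}),\qquad\theta=\frac{\mu_t}{1+\mu_t}.
$$
The fraction equals one at $\Delta_t=0$, and
$$
\frac{d}{d\Delta}\log\frac{1+\theta e^{\Delta}}{1+\theta e^{-\Delta}}
=1-\frac{1-\theta^2}{1+2\theta\cosh\Delta+\theta^2}\ge\frac{2\theta}{1+\theta}.
$$
It is therefore at most $e^{-2\nu_t\Delta_t}$, where $\nu_t=\mu_t/(1+2\mu_t)$.

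*Many steps.* Since $p\ge2$, we have $\lambda_{\min}(G_s)=1+\operatorname{tr}S_s-\lambda_{\max}(S_s)\ge\lambda_s$. Thus $V_s(2/r_s)\le(2/\mu_s)\|u_s\|^2$ for $s\ge s_0$, and
$$
\|\Phi_{t,s}\|\le(2/\mu_s)^{1/2}\exp\Big(-\sum_{i=s+1}^t\nu_i\Delta_i\Big).
$$
For $\tau\in[\tau_{i-1},\tau_i]$, the bound on $\Delta_i$ gives
$$
\nu_i\ge\mu_i-2\mu_i^2\ge\gamma\tau^{-\alpha}-C\big(\tau^{-1-\alpha}\log\tau+\tau^{-2\alpha}\big).
$$
Set $R(\tau)=1+\int_1^\tau v^{-2\alpha}\,dv$. Integrating the last inequality yields
$$
\|\Phi_{t,s}\|\le C\tau_s^{1/2}e^{\gamma L_\alpha(\tau_s)}\cdot e^{-\gamma L_\alpha(\tau_t)+CR(\tau_t)} .
$$

*Noise.* Since $L_\alpha(\tau)=o(\tau)$ and $\tau_s\le2\tau_{s-1}$, we have $\tau_s^{1/2}e^{\gamma L_\alpha(\tau_s)}=O(r_{s-1}^{\rho/2})$. Substitute into (8) and use (9) with $q=\rho/2$. This gives
$$
\|\xi_t\|=O\big(e^{-\gamma L_\alpha(\tau_t)+CR(\tau_t)}\big).
$$
The term $N_t=O(e^{-\rho\tau_t})$ is of smaller order. Both upper bounds follow, because $R=o(L_\alpha)$ and $R$ is bounded when $\alpha>1/2$.

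*Sharpness.* Let $f(r)=\gamma r/(\log r)^\alpha$. For large $r$ we have $0<f'(r)<1$, and $f(r)=o(r)$. We can therefore schedule $e_p$ so that its count up to time $t$ is $m(t)=\lceil f(t+1)\rceil$ for all large $t$. Cycle through the other basis vectors at the remaining times. Then $\lambda_t=m(t)$ eventually. By (13) and summation by parts,
$$
-\log\|\Phi_{t,0}e_p\|=\sum_{i<t}\frac{m(i)}{(i+1)(i+2)}+O(1)=\gamma L_\alpha(\log r_t)+O(1).\qquad∎
$$

## C Proofs for Section 5

**Proof of Theorem 5.1.** Sufficiency is part of Theorem 4.2. Suppose that $J_\infty<\infty$. We show that the bottom eigenvector of $S_t$ is a trajectory of SG up to summable errors.

Kronecker's lemma gives $\lambda_t/r_{t-1}\to0$. Let $\Lambda_t=r_t-1-\lambda_t$ be the other eigenvalue of $S_t$, and let $d_t=\lambda_t-\lambda_{t-1}$. For large $t$,
$$
\Lambda_{t-1}-\lambda_{t-1}\ge\Lambda_{t-1}-\lambda_t\ge r_{t-1}/2 .
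$$
Choose unit eigenvectors $v_t$ for $\lambda_t$, with signs such that $v_t=av_{t-1}+bv_{t-1}^\perp$ and $a\ge0$. From $\lambda_t\ge v_t^\top S_{t-1}v_t=\lambda_{t-1}+b^2(\Lambda_{t-1}-\lambda_{t-1})$ we get
$$
1-a\le b^2\le2d_t/r_{t-1}.
$$
The eigenvalue equation reads
$$
A_tv_t=(\lambda_tI-S_{t-1})v_t=ad_tv_{t-1}-b(\Lambda_{t-1}-\lambda_t)v_{t-1}^\perp .
$$
It implies $|b|r_{t-1}\le2\delta_t$. Together with $|b|\le1$, this gives $|b|\le3\delta_t/r_t$. It also gives
$$
P_t^{-1}v_t-v_{t-1}=\Big(a-1+\frac{ad_t}{r_{t-1}}\Big)v_{t-1}+b\,\frac{1+\lambda_{t-1}+\lambda_t}{r_{t-1}}\,v_{t-1}^\perp .
$$
Since $P_t$ is a contraction,
$$
\|v_t-P_tv_{t-1}\|\le\frac{3d_t}{r_{t-1}}+3(1+2\lambda_t)\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big).
$$
The right side is summable by the definition of $J_\infty$ and (6). For large $s$ we therefore have $\|v_t-\Phi_{t,s}v_s\|\le1/2$ for all $t\ge s$. As $\Phi_{s,0}$ is invertible, $\Phi_{t,0}\not\to0$. ∎

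**Proof of Theorem 5.2.** Discard zero regressors, which affect neither statement.

*Step 1: a criterion in the original time.* Let $C_t=A_t/r_t$. Call $(u_t)_{t\ge0}$ *admissible* if
$$
\sum_{t\ge1}\Big(\|u_{t-1}\|_{C_t}^2+\|u_t-u_{t-1}\|_{C_t^{-1}}^2\Big)<\infty .
$$
We claim that $\Phi_{t,0}\to0$ if and only if every admissible path tends to zero.

For a trajectory $u_t=\Phi_{t,0}u_0$, both summands equal $\|u_{t-1}\|_{C_t}^2$, which is at most $\|u_{t-1}\|^2-\|u_t\|^2$. So every trajectory is admissible. This proves the "if" part.

Now let $\Phi_{t,0}\to0$ and let $u$ be admissible. Write $u_t-u_{t-1}=C_tv_t$ and $q_t=v_t+u_{t-1}$. Then
$$
u_t=(I-C_t)u_{t-1}+C_tq_t,\qquad\sum_t\|q_t\|_{C_t}^2<\infty .
$$
The difference $h_t=u_t-\Phi_{t,s}u_s$ obeys the same recursion with $h_s=0$. Convexity of the square, applied in an eigenbasis of $C_t$, gives $\|h_t\|^2\le\|h_{t-1}\|^2+\|q_t\|_{C_t}^2$. Hence $\limsup_t\|u_t\|^2\le\sum_{t>s}\|q_t\|_{C_t}^2$. Letting $s\to\infty$ proves the claim.

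*Step 2: coupling the two time scales.* Define
$$
k(t)=\lceil\log_2r_t\rceil,\qquad D_t=2^{1-k(t)}A_t,\qquad\pi_{tk}=2^{k(t)-k-1}\,\mathbf 1\{k\ge k(t)\}.
$$
Since $C_t\preceq D_t\preceq2C_t$, admissibility is unchanged if $D_t$ replaces $C_t$. Moreover,
$$
\sum_k\pi_{tk}=1,\qquad\sum_t\pi_{tk}D_t=M_k,\qquad\sum_{t:\,k(t)=i}\pi_{tk}\|D_t\|\le2^{i-k}. \tag{14}
$$
Take any vector $a$ and any array $(v_{tk})$ with $Q:=\sum_{t,k}\pi_{tk}\|v_{tk}\|_{D_t}^2<\infty$. Put $g_{tk}=\pi_{tk}D_tv_{tk}$ and
$$
u_t=a+\sum_{s\le t}\sum_jg_{sj},\qquad z_k=a+\sum_{j\le k}\sum_sg_{sj}. \tag{15}
$$
These sums converge absolutely by Cauchy–Schwarz. By (7) and (14), each of $\sum_t\|u_t-u_{t-1}\|_{D_t^{-1}}^2$ and $\sum_k\|z_k-z_{k-1}\|_{M_k^{-1}}^2$ is at most $Q$.

To compare the two paths, define for $i\le j$
$$
Q_{ij}=\sum_{t:\,k(t)=i}\pi_{tj}\|v_{tj}\|_{D_t}^2,\qquad b_{ij}=\sum_{t:\,k(t)=i}\|g_{tj}\|,\qquad\beta_m=\sum_{i\le m\le j}b_{ij}.
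$$
Cauchy–Schwarz and (14) give $b_{ij}\le2^{(i-j)/2}Q_{ij}^{1/2}$. A second application gives $\beta_m^2\le C\sum_{i\le m\le j}2^{(i-j)/2}Q_{ij}$. Therefore
$$
\sum_m\beta_m^2\le C\sum_{i\le j}(j-i+1)2^{(i-j)/2}Q_{ij}\le C'Q .
$$

Let $k\ge k(t)$. A term $g_{sj}$ survives in $z_k-u_{t-1}$ only if $s<t$ and $j>k$, or $s\ge t$ and $j\le k$. In both cases, for a nonzero term, the interval $[k(s),j]$ meets $[k(t),k]$. Thus
$$
\|z_k-u_{t-1}\|\le\sum_{m=k(t)}^k\beta_m . \tag{16}
$$
Using (14) again,
$$
\sum_{t,k}\pi_{tk}\|z_k-u_{t-1}\|_{D_t}^2\le\sum_{i\le k}2^{i-k}(k-i+1)\sum_{m=i}^k\beta_m^2<\infty .
$$
On the other hand,
$$
\sum_{t,k}\pi_{tk}\|z_k\|_{D_t}^2=\sum_k\|z_k\|_{M_k}^2,\qquad\sum_{t,k}\pi_{tk}\|u_{t-1}\|_{D_t}^2=\sum_t\|u_{t-1}\|_{D_t}^2 .
$$
By the triangle inequality, $u$ is admissible if and only if $\mathcal E(z)<\infty$.

Next, (16) gives $\|z_{k(t)}-u_{t-1}\|\le\beta_{k(t)}\to0$. If $n_k$ is the last time with $r_{n_k}\le2^k$, then $z_k-u_{n_k}$ involves only terms with $k(s)\le k<j$. Its norm is at most $\beta_k\to0$. Hence $u_t\to0$ if and only if $z_k\to0$.

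*Step 3: conclusion.* Every admissible $u$ has the form (15): write $u_t-u_{t-1}=D_tv_t$, and take $a=u_0$ and $v_{tk}=v_t$. Every $z$ of finite cost also has this form: write $z_k-z_{k-1}=M_kv_k$, and take $a=z_0$ and $v_{tk}=v_k$. In both cases $Q<\infty$ by (14).

By Step 2, an admissible path that does not tend to zero exists if and only if a path of finite cost that does not tend to zero exists. Step 1 and Lemma 4.1(b) complete the proof. ∎

**Proof of Corollary 5.3.** The terms of the two costs are comparable for $k>k_0$, for some $k_0$. Replacing $z_k$ by $z_{k_0}$ for $k\le k_0$ makes the earlier terms of both costs finite, and does not affect whether $z_k\to0$. Now apply Theorem 5.2. ∎

## D Proof for Section 6

**Proof of Theorem 6.1.** First let $P_t=I-A_t/r_t$. Define $G_t=r_tI-S_t$ and $K_t$ as before. The proof of (4) is unchanged, with $B_t=(r_t-r_{t-1})I-A_t\succeq0$ and $G_0=r_0I$. In place of (5) we have
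$$
\|u_{t-1}\|^2-\|u_t\|^2=\frac2{r_t}\,u_{t-1}^\top A_tu_t+\|u_{t-1}-u_t\|^2 .
$$
So (10) holds with $c_t=2/r_t$, and the product bound follows as in Theorem 4.2.

For the ridge update, write $P_t=I-\widetilde A_t/r_t$ with $\widetilde A_t=r_tA_t(r_{t-1}I+A_t)^{-1}$. If $0\le a\le r_t-r_{t-1}$, then
$$
a\le\frac{r_ta}{r_{t-1}+a}\le r_t-r_{t-1}.
$$
Hence $A_t\preceq\widetilde A_t\preceq(r_t-r_{t-1})I$, and the first part of the proof applies to $\widetilde A_t$. Its matrices satisfy $\widetilde K_t\succeq\sum_{i\le t}\widetilde A_i\succeq\lambda_tI$, which is the only property of $\lambda_t$ used in the product bound. ∎
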